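# The Sharp Rate of Gradient Convergence of the Deep BSDE Method without Bounded Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines the worst-case rate of gradient convergence of the deep BSDE method when the network parameters are not assumed to stay bounded. The time grid is fixed, the networks are sigmoid with $H$ hidden layers, the driver has three bounded derivatives, and the data have all moments. Stochastic gradient descent runs for $K$ steps with a constant learning rate of order $K^{-\alpha}$, $0<\alpha<1$, and returns a random iterate. In probability and up to factors $K^{\epsilon}$, the best guaranteed rate is $K^{-1/(4H+4)}$. If the driver is affine or $H\ge3$, the critical exponent for convergence is $\alpha=2H/(2H+1)$. For the usual choice $\alpha=1/2$, the gradient can grow like $K^{1/4-\epsilon}$ while the loss stays bounded. The lower bounds use a linear equation with one time step and finitely many initial states, and hold on an open set of initial parameters.

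**Keywords** BSDEs, Deep learning, Nonconvex stochastic programming, Unbounded iterates, Sharp rate

**2020 MR Subject Classification** 62L20, 90C26, 65C30

## 1 Introduction

E, Han and Jentzen [3] solve a backward stochastic differential equation (BSDE for short) by training neural networks to match its terminal condition. Han and Long [8] showed that a small loss gives an accurate solution. Wang and Tang [16] studied the training itself. Building on the randomized stochastic gradient method of Ghadimi and Lan [6] and on Ithapu et al. [9], they obtained a gradient of size $O(K^{-1/4})$ after $K$ steps with a learning rate of order $K^{-1/2}$. Their Assumption B(iv) requires the parameters to remain bounded, but nothing in the algorithm enforces this. We ask what the rate of the same algorithm is when that assumption is removed.

Unbounded parameters do occur. Petersen et al. [14] showed that sets of networks of fixed size are generally not closed. Kranz et al. [10] proved that gradient flow diverges for nonlinear polynomial targets and good initializations, and they identified control of the Hessian as the obstacle to treating stochastic gradient descent. Patel et al. [13] proved under local assumptions that stochastic gradient descent either approaches stationarity or diverges, without rates. Wang [15] and Mu and Klabjan [12] used smoothness constants that are polynomial in the parameter norm. The latter work is the closest to ours. It gives a stationarity rate $O(K^{-1/L})$ for deterministic gradient descent on $L$-layer networks, with steps adapted to the parameter norm and the loss. We treat the stochastic method with a prescribed step, and prove matching upper and lower bounds.

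For $H$ hidden layers and a learning rate $\gamma_*K^{-\alpha}$, put
$$\beta_H(\alpha)=\min\Big\{\frac{1-\alpha}2,\ \frac\alpha2-H(1-\alpha)\Big\}.\tag{1.1}$$
The following statements concern the worst case over the problems satisfying Assumptions B of Section 4. They hold in probability and up to factors $K^\epsilon$.

1. The best rate over $\alpha\in(0,1)$ is $K^{-1/(4H+4)}$, and only $\alpha=\frac{2H+1}{2H+2}$ attains it. For the networks with two and three hidden layers compared in [16], this is $K^{-1/12}$ and $K^{-1/16}$.
2. If the driver is affine or $H\ge3$, the rate is exactly $K^{-\beta_H(\alpha)}$ for every $\alpha>\frac{2H}{2H+1}$.
3. For every $\alpha<\frac{2H}{2H+1}$, there is a fixed problem on which the gradient tends to infinity.

The exponent (1.1) has a simple origin. After training time $\mathcal T=\gamma K$, the weights can have size $\mathcal T^{1/2}$, so the curvature and the noise variance can have size $\mathcal T^H$. The Ghadimi–Lan bound for the squared gradient then reads $\mathcal T^{-1}+\gamma\mathcal T^{2H}$.

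There are two difficulties. First, the usual descent inequality confines the weights only while the first term dominates, which is not enough for statement 2. Second, one must show that an actual sigmoid network, started from a fixed point, reaches the worst case and stays there in spite of the noise.

Section 2 describes the algorithm, and Section 3 gives two general estimates. Section 4 proves the upper bound (Theorem 4.1), and Section 5 proves the lower bound (Theorem 5.1). The proofs for Section 3 are in Section 6.

## 2 Deep Learning-Based Algorithm

### 2.1 The problem

Let $X$ be a diffusion driven by a Brownian motion $W$. As in [8], its initial state may be random and is independent of $W$. Consider
$$Y_t=g(X_T)+\int_t^Tf(s,X_s,Y_s,Z_s)\,\mathrm ds-\int_t^TZ_s\,\mathrm dW_s .$$
Fix a grid $0=t_0<\dots<t_N=T$ and a forward scheme $X_{n+1}=\Upsilon(t_n,t_{n+1},X_n,\Delta W_n)$. Set
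$$Y^\theta_{n+1}=Y^\theta_n-f(t_n,X_n,Y_n^\theta,Z_n^\theta)(t_{n+1}-t_n)+Z_n^\theta\Delta W_n.\tag{2.1}$$
Each of $Y_0^\theta,Z_0^\theta,\dots,Z_{N-1}^\theta$ is either a free parameter or the value of its own network at the current state. A network has $H\ge1$ hidden layers of arbitrary widths, affine maps between layers, the activation $\sigma(s)=1/(1+e^{-s})$, and an affine output. The vector $\theta$ collects all parameters. Define
$$\mathcal R(\theta)=Y_N^\theta-g(X_N),\qquad \phi(\theta)=|\mathcal R(\theta)|^2,\qquad\psi(\theta)=\mathbb E\phi(\theta).$$

### 2.2 The algorithm

The following is Algorithm 2 of [16] with a constant learning rate.

> **Algorithm 1**
>
> **Input:** $\theta_0$, $K$, $\gamma_*>0$, $\alpha\in(0,1)$. Put $\gamma=\gamma_*K^{-\alpha}$ and $\Theta_0=\theta_0$.
>
> **Step $k$.** Draw an independent copy $\phi^k$ of $\phi$ and set $\Theta_{k+1}=\Theta_k-\gamma\nabla\phi^k(\Theta_k)$.
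>
> **Output:** $\Theta_R$, where $R$ is independent of the samples and uniform on $\{0,\dots,K-1\}$.

All limits are taken as $K\to\infty$, with the problem, $\theta_0$, $\gamma_*$ and $\alpha$ fixed. We write $\mathcal T=\gamma K$. The symbol $\mathbb E_k$ denotes expectation given the first $k$ samples, and $\Delta$ applied to a function of the iterate denotes its increment over one step.

We use the following truncation. Let $\Xi\ge1$ be a function of the sample with all moments finite, and let $\delta>0$. The *truncated recursion* skips every update with $\Xi>K^\delta$. It agrees with Algorithm 1 with probability tending to one, so it suffices to study it. For a quantity bounded by a fixed power of $K\Xi$, truncation changes the mean by $O(K^{-m})$ for every $m$.

## 3 Stability in Nonconvex Stochastic Programming

In this section $\psi\ge0$ is any fixed $C^3$ function on a Euclidean space, and $\Theta_{k+1}=\Theta_k-\gamma\mathcal G_k$ is an adapted recursion started at $\theta_0$. Put
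$$\mathcal D=\Big\{\theta:\ \psi(\theta)+\frac{|\theta-\theta_0|^2}{8\mathcal T}\le\psi(\theta_0)+1\Big\}.$$

**Assumptions A** There are positive numbers $r\le1\le S\le B^2$ and $M\le S^{3/2}$, depending on $K$, with the following properties.

(a) Within distance $r$ of $\mathcal D$, we have $\|D^2\psi\|\le S$ and $\|D^3\psi\|\le M$.

(b) If $\Theta_k\in\mathcal D$, then $|\mathcal G_k|\le B$, $\mathbb E_k|\mathcal G_k|^2\le S$ and $|\mathbb E_k\mathcal G_k-\nabla\psi(\Theta_k)|\le\gamma$.

(c) For some $c>0$,
$$\gamma B^2+\frac{\gamma S}{Mr^3}+\mathcal T^3(\gamma S)^4M^2=O(K^{-c}).$$

**Theorem 3.1** *Under Assumptions A, the exit time $\tau$ from $\mathcal D$ satisfies $\mathbb P(\tau\le K)\to0$. For large $K$,*
$$\frac1K\sum_{k<K}\mathbb E\big[|\nabla\psi(\Theta_k)|^2;\,k<\tau\big]\le\frac{2\psi(\theta_0)}{\mathcal T}+2\gamma S^2.\tag{3.1}$$

The accumulated noise term $K\gamma^2S^2$ of the descent inequality is allowed to tend to infinity here. The proof cuts the path at exits from small balls and uses a quadratic model in each ball, an idea taken from Fang et al. [4].

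We also need a standard drift estimate of the type in Hajek [7].

**Lemma 3.1** *Fix $c,\delta',w>0$. For each $K$, let $\tau\le K$ be a stopping time and let $\mathcal Z_k,\varkappa_k$ be adapted, with $\mathcal Z_0<0$. Suppose that for $k<\tau$,*
$$0<\varkappa_k\le K^{-3\delta'},\qquad|\Delta\mathcal Z_k|\le K^{\delta'}\varkappa_k,\qquad\mathbb E_k\Delta\mathcal Z_k\le-c\varkappa_k\ \text{ whenever }\mathcal Z_k\ge0 .$$
*Then $\mathbb P(\mathcal Z_\tau\ge w)\to0$.*

Both results are proved in the Appendix.

## 4 Gradient Convergence without Bounded Parameters

**Assumptions B**

(i) The variables $X_n$, $g(X_N)$ and $f(t_n,X_n,0,0)$ have moments of all orders.

(ii) The driver is $C^3$ in $(y,z)$, and its derivatives in $(y,z)$ of orders one, two and three are uniformly bounded.

We call the driver *affine* if it is affine in $(y,z)$.

**Lemma 4.1** *Let $\Lambda=1+|\theta|$. Under Assumptions B, there is $\Xi\ge1$ with all moments finite such that, for all $\theta$,*
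$$|\mathcal R|\le\Xi\Lambda,\qquad\|D^j\mathcal R\|\le\Xi\Lambda^{jH},\quad j=1,2,3.$$
*If the driver is affine, the exponent $jH$ can be replaced by $1+j(H-1)$.*

**Proof** Let $h^l$ be the $l$-th hidden layer at an input $x$. We claim that $\|D^jh^l\|\le C(1+|x|)^j\Lambda^{j(l-1)}$ for $0\le j\le3$. This holds for $l=1$, because $\sigma$ and its derivatives are bounded.

If it holds for $l$, the next affine map has $j$-th derivative at most $C(1+|x|)^j\Lambda^{1+j(l-1)}$. Since $1+j(l-1)\le jl$ for $j\ge1$, the chain rule gives the claim for $l+1$. In particular, the output has $j$-th derivative at most $C(1+|x|)^j\Lambda^{1+j(H-1)}$.

By (2.1), $\mathcal R$ is a function of $(Y_0,Z_0,\dots,Z_{N-1})$ whose first three derivatives are bounded by a polynomial in the $|\Delta W_n|$. Its value at zero has all moments, and it is affine if the driver is. The chain rule completes the proof. ∎

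**Theorem 4.1** *Let Assumptions B hold. Suppose that either*

(i) $\alpha>\frac{7H+3}{7H+7}$, *or*

(ii) *the driver is affine and* $\alpha>\frac{2H}{2H+1}$.

*Then, for every $\theta_0$ and all $\gamma_*,\epsilon>0$,*
$$\mathbb P\big(|\nabla\psi(\Theta_R)|\le K^{-\beta_H(\alpha)+\epsilon}\big)\to1.$$

**Proof** We use the truncated recursion with a small $\delta$. Note that
$$\mathcal T^{-1}+\gamma\mathcal T^{2H}\asymp K^{-2\beta_H(\alpha)},\qquad\gamma\asymp\mathcal T^{-\alpha/(1-\alpha)}.$$

**Step One** Consider case (i), or case (ii) with $H\ge2$. Put $r=\mathcal T^{-H/2}$. Within distance $r$ of $\mathcal D$ we have $\Lambda\le C\sqrt{\mathcal T}$. There $\sqrt\psi=\|\mathcal R\|_{L^2}$ has local Lipschitz constant at most $C\mathcal T^{H/2}$, so $\psi\le C$ on this neighborhood.

Differentiating $\psi=\mathbb E|\mathcal R|^2$ and using Lemma 4.1 and the Cauchy–Schwarz inequality, we get on the same neighborhood
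$$\|D^2\psi\|\le C\mathcal T^H,\qquad\|D^3\psi\|\le C\mathcal T^{(3H-i)/2},$$
where $i=0$ in case (i) and $i=1$ in case (ii). On $\mathcal D$, the truncated gradient satisfies $|\mathcal G_k|\le CK^\delta\mathcal T^{H/2}|\mathcal R|$. Hence
$$|\mathcal G_k|\le CK^{2\delta}\mathcal T^{(H+1)/2},\qquad\mathbb E_k|\mathcal G_k|^2\le CK^{2\delta}\mathcal T^H.$$
Assumptions A(a) and A(b) therefore hold for large $K$ with
$$S=K^{3\delta}\mathcal T^H,\qquad B=K^{3\delta}\mathcal T^{(H+1)/2},\qquad M=K^{3\delta}\mathcal T^{(3H-i)/2}.$$
Assumption A(c) holds for small $\delta$ provided that
$$\frac\alpha{1-\alpha}>\max\Big\{H+1,\ \frac{7H+3-i}4\Big\},$$
which is true in both cases. The right side of (3.1) is $O(K^{-2\beta_H(\alpha)+6\delta})$, and Markov's inequality gives the result.

**Step Two** Let the driver be affine and $H=1$. Write $\theta=(a,w)$, where $w$ collects the parameters of the hidden layers. Then $\mathcal R=\Phi(w)a+\mathcal R_0$, with $\mathcal R_0$ independent of $\theta$. After enlarging $\Xi$, we may assume that it bounds $\mathcal R_0$, $\Phi$ and the first two derivatives of $\Phi$.

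For large $K$, each performed update has $4\gamma\Xi^2\le1$, so
$$\Delta|a|^2=-4\gamma\langle\mathcal R-\mathcal R_0,\mathcal R\rangle+4\gamma^2|\Phi^\top\mathcal R|^2\le-\gamma|\mathcal R|^2+2\gamma K^{2\delta}.$$
Thus $|a|^2\le CK^{2\delta}\mathcal T$ throughout, and the sum of $|\mathcal R|^2$ over the performed updates is at most $CK^{1+2\delta}$. It follows that $\sum_k|\mathcal G_k|^2\le CK^{1+6\delta}\mathcal T$. Along every step, $\|D^2\psi\|\le C(1+|a|)^2\le CK^{2\delta}\mathcal T$. Summing the second-order Taylor inequality for $\psi$ gives
$$\frac1K\sum_{k<K}\mathbb E|\nabla\psi(\Theta_k)|^2\le C\big(\mathcal T^{-1}+K^{8\delta}\gamma\mathcal T^2\big).$$
Markov's inequality applies again. ∎

## 5 Sharpness of the Rate

We construct a valley that leads to infinity. Along it the loss decreases very slowly, $J$ layers grow together, and the curvature across the valley is of the order of the squared product of their gains.

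Three known ideas enter the construction: the balance law between layers (Du et al. [2]), the monotonicity of a normalized margin (Lyu and Li [11]), and the drift toward flat regions caused by noise (Blanc et al. [1]). Sigmoid networks are not homogeneous, so we prove the approximate versions that we need.

### 5.1 The example

Fix $J\in\{1,\dots,H\}$ and $0<p<1/(2J)$. Distinct points $x_0,\dots,x_I\in\mathbb R^3$ and numbers $z(x_i)$ will be chosen in Lemma 5.2.

Take $T=N=1$, $f=0$, a scalar $W$, and $X_t=X_0+\mathbf vW_t$. Here $X_0$ is uniform on the points $x_i$, and $\mathbf v\ne0$ is parallel to no difference of two of them. By Lagrange interpolation across the lines $x_i+\mathbb R\mathbf v$, there is a polynomial $g$ with
$$g(x_i+w\mathbf v)=z(x_i)w+w^2-1.$$
Let $Y_0=y$ be a free parameter and let $Z_0=V(X_0)$ be a network. Then
$$\mathcal R=y+(V-z)(X_0)W_1-W_1^2+1,\qquad\psi=y^2+\mathbb E(V-z)^2(X_0)+2.\tag{5.1}$$
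Assumptions B hold. The network has hidden widths $2,1,\dots,1$:
$$h_j=\sigma\big(w_j\cdot(1,x)\big),\quad s_1=a_1h_1+a_2h_2+b_0,\quad s_{l+1}=v_l\sigma(s_l)-b_l,\quad V=s_H,$$
where $w_j=(w_{j0},\dots,w_{j3})$ for $j=1,2$. Let $\vartheta=(v_l,b_l)_{J\le l<H}$. Let $U(\cdot\,;\vartheta)$ be the map $s_J\mapsto s_H$, which is the identity if $J=H$.

**Slow coordinates.** Make the orthogonal change
$$a=\frac{a_1-a_2}{\sqrt2},\quad a'=\frac{a_1+a_2}{\sqrt2},\quad d_i=\frac{w_{1i}-w_{2i}}{\sqrt2},\quad u_i=\frac{w_{1i}+w_{2i}}{\sqrt2}\qquad(i=0,1).$$
The parameters that will grow are $\hat\eta=(a,v_1,b_1,\dots,v_{J-1},b_{J-1})$. On the cone $\{a>0,\ 0<b_l<v_l\}$, define
$$\Gamma=\prod_{1\le l<J}\frac{b_l(v_l-b_l)}{v_l},\qquad G=a\Gamma,\qquad\mathsf m=\frac G{|\hat\eta|^J}.$$
The function $G$ is homogeneous of degree $J$. On the unit sphere, $\mathsf m$ tends to zero at the boundary of the cone. By Sard's theorem we can fix $0<m_0<m_1<\max\mathsf m$ such that $[m_0,m_1]$ contains no critical value of $\mathsf m$.

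We work with points $\eta$ of the cone such that $\mathsf m(\eta)>m_0/2$ and $\lambda=|\eta|$ is large. There $a$, $b_l$ and $v_l-b_l$ are all comparable to $\lambda$.

The symbol $\mathcal S^j$ denotes any smooth function $F$ of $\eta$ and of bounded auxiliary variables $q$ that satisfies
$$|\partial_\eta^i\partial_q^{i'}F|\le C_{i,i'}\lambda^{j-|i|}\quad\text{for all }i,i'.$$
Orders add under multiplication, and smooth functions of elements of $\mathcal S^0$ belong to $\mathcal S^0$.

Define base points by $\bar s_J=0$ and $\sigma(\bar s_l)=(b_l+\bar s_{l+1})/v_l$ for $1\le l<J$. They belong to $\mathcal S^0$. We use normal coordinates $(\eta,n)$ for the graph of $\bar s_1$:
$$(\hat\eta,b_0)=(\eta,\bar s_1(\eta))+n\,\frac{(-\nabla\bar s_1(\eta),1)}{\sqrt{1+|\nabla\bar s_1(\eta)|^2}}.\tag{5.2}$$
For bounded $n$ and large $\lambda$, this is a diffeomorphism onto its image, with Jacobian $\mathrm{Id}+O(\lambda^{-1})$. The second derivatives of the map and of its inverse are $O(\lambda^{-2})$. The $n$-direction is a unit vector orthogonal to the $\eta$-directions, whose Gram matrix is $\mathrm{Id}+O(\lambda^{-2})$. From now on $G$ and $\Gamma$ are evaluated at $\eta$ unless indicated otherwise.

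**Fast coordinates.** Group the remaining coordinates as
$$\xi_1=(d_0,d_1),\qquad\xi_2=(n,a'),\qquad\xi_3=(u_0,u_1,w_{12},w_{22},w_{13},w_{23},\vartheta,y).$$
Let $\iota$ have ones in the positions of $w_{13},w_{23}$ and zeros elsewhere. Put
$$q_1=G\xi_1=(A_0,A_1),\qquad q_2=\Gamma\xi_2=(B_0,B_1),\qquad q_3=\xi_3+\iota\log G.$$
We write $\omega_j=w_{j3}+\log G$, $\varepsilon=G^{-p}$ and $(D_1,D_2,D_3)=(G,\Gamma,1)$.

Let $q^*$ be the point with $A_0=1$, $u_1=\sqrt2$, $w_{12}=1$, $w_{22}=-1$, $v_l=1$ for $l\ge J$, and all other entries zero. We consider $|q-q^*|<1$.

The first data point is $x_0=(0,1,1+p)$. The others will lie on the two lines $(t,0,0)$ and $(0,t,1)$, $t\in\mathbb R$.

**Lemma 5.1** *At each such point $x$, we have $V(x)=U(\zeta(x);\vartheta)+\mathcal S^{-1}$. Here, with $u(t)=(u_0+u_1t)/\sqrt2$ and $\kappa=2^{-1/2}e^{u(0)}$,*
$$\begin{aligned}
\zeta(t,0,0)&=B_0+\sqrt2B_1\sigma(u(t))+(A_0+A_1t)\sigma'(u(t)),\\
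\zeta(0,t,1)&=B_0+\kappa\big(e^{\omega_1+w_{12}t}-e^{\omega_2+w_{22}t}\big),\\
\zeta(x_0)&=B_0+\varepsilon\kappa\big(e^{(1+p)\omega_1+w_{12}}-e^{(1+p)\omega_2+w_{22}}\big).
\end{aligned}$$

**Proof** By (5.2), $\hat\eta=\eta+n\mathcal S^{-1}$ and $b_0-\bar s_1(\hat\eta)=n(1+\mathcal S^{-2})$. The coordinate $a$ is the same in $\eta$ and $\hat\eta$. Therefore
$$\Gamma\,\big(s_1-\bar s_1(\hat\eta)\big)=\frac G{\sqrt2}(h_1-h_2)+\frac{B_1}{\sqrt2}(h_1+h_2)+B_0+\mathcal S^{-2}.\tag{5.3}$$
On the first line, the arguments of $h_1,h_2$ are $u(t)\pm(A_0+A_1t)/(\sqrt2G)$, and we use Taylor's formula. At the other points we use $\sigma(s-\log G')=(e^s+\mathcal S^{-1})/G'$, valid for $s\in\mathcal S^0$ and $G'\in\{G,G^{1+p}\}$. In all three cases, (5.3) equals $\zeta(x)+\mathcal S^{-1}$.

For $l<J$, evaluate the base points at $\hat\eta$. We have $s_{l+1}-\bar s_{l+1}=v_l(\sigma(s_l)-\sigma(\bar s_l))$ and $\sigma(\bar s_l)=b_l/v_l+\mathcal S^{-1}$. By induction, $s_l-\bar s_l\in\mathcal S^{l-J}$ and
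$$s_{l+1}-\bar s_{l+1}=\frac{b_l(v_l-b_l)}{v_l}(s_l-\bar s_l)(1+\mathcal S^{-1}).$$
Since $\Gamma(\hat\eta)=\Gamma(\eta)(1+\mathcal S^{-2})$, we obtain $s_J=\zeta(x)+\mathcal S^{-1}$. ∎

For any finite choice of data, it follows that
$$\phi=\mathcal L(q,\varepsilon)+\mathcal S^{-1},\qquad\psi=\ell(q,\varepsilon)+\mathcal S^{-1},\qquad\ell=\mathbb E\mathcal L,\tag{5.4}$$
with $\mathcal L$ smooth. Here and below, bounds on random quantities may contain a fixed power of $\Xi=1+|W_1|$.

**Lemma 5.2** *The data can be chosen, with at least one point on the first line, so that*
$$\nabla_q\ell(q^*,0)=0,\qquad\nabla_q^2\ell(q^*,0)>0,\qquad\partial_\varepsilon\ell(q^*,0)>0.$$

**Proof** Write $F_x=U(\zeta(x);\vartheta)$.

**Step One** We show that a variation $\dot q$ at $q^*$ is zero if $\dot y=0$ and $\dot F_x=0$ on both lines.

For $J\le l\le H$, let $U_l$ be the map $s_l\mapsto s_H$, and put $P_l=\dot U_l/U_l'$. These functions are real analytic on $\mathbb R$. We have $P_H=0$ and
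$$P_l(s)=\frac{P_{l+1}(h)+\dot v_lh-\dot b_l}{h(1-h)},\qquad h=\sigma(s).$$
The numerator is smooth at $h=0$ and $h=1$. So at each end of the real line, $P_l$ is either bounded or grows exponentially.

On the second line, $\zeta=\sqrt2\sinh t$ and
$$-P_J(\zeta)=\dot\zeta=\dot B_0+\frac{e^t}{\sqrt2}\Big(\frac{\dot u_0}{\sqrt2}+\dot\omega_1+\dot w_{12}t\Big)-\frac{e^{-t}}{\sqrt2}\Big(\frac{\dot u_0}{\sqrt2}+\dot\omega_2+\dot w_{22}t\Big).$$
Thus $P_J$ grows at most polynomially, and hence is bounded. Both brackets must then vanish identically, and $P_J=-\dot B_0$.

Suppose that $P_l$ equals a constant $k$ for some $l<H$. By analyticity, $P_{l+1}(h)=kh(1-h)-\dot v_lh+\dot b_l$ on $\mathbb R$. This polynomial must be bounded, so $k=\dot v_l=0$ and $P_{l+1}=\dot b_l$. Induction and $P_H=0$ give $\dot B_0=0$ and $\dot\vartheta=0$.

The first line now gives
$$\sqrt2\dot B_1\sigma(t)+(\dot A_0+\dot A_1t)\sigma'(t)+2^{-1/2}(\dot u_0+\dot u_1t)\sigma''(t)=0.$$
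Letting $t\to\infty$ shows that $\dot B_1=0$. The function $\sigma''/\sigma'=-\tanh(t/2)$ is not rational, so the other four coefficients vanish. Together with the two brackets, this gives $\dot q=0$.

**Step Two** By Step One, there are points $x_1,\dots,x_I$ on the two lines, including one on the first line, whose gradients $\nabla_qF_{x_i}(q^*)$ span all directions except $y$. Choose $k_i$ with
$$\nabla_qF_{x_0}+\sum_{i\ge1}k_i\nabla_qF_{x_i}=0\quad\text{at }(q^*,0).$$
Put $k_0=1$ and $z(x_i)=F_{x_i}(q^*,0)-\varsigma k_i$, with $\varsigma>0$.

By (5.1), $\nabla_q\ell(q^*,0)=0$. The Hessian is a positive definite matrix plus $O(\varsigma)$, so it is positive definite for small $\varsigma$. Finally, $\partial_\varepsilon\ell(q^*,0)$ is a positive multiple of $\varsigma\,U'(0)\sinh1>0$. ∎

Write $\phi_i=\nabla_{q_i}\phi$, at fixed $\eta$. Given $X_0$, the variable $W_1\mathcal R$ is a cubic in $W_1$ with leading coefficient $-1$, so its second moment is at least $6$. Also $\partial_{A_0}V\ge c$ at a data point on the first line. Hence, for $q$ near $q^*$ and large $\lambda$,
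$$c\le\mathbb E|\phi_1|^2\le C,\qquad c\le\partial_\varepsilon\ell\le C,\qquad\nabla^2_{q_1}\psi\ge c\,\mathrm{Id}.\tag{5.5}$$

### 5.2 The algorithm follows the valley

Factor $\nabla_q^2\ell(q^*,0)=Q^\top\operatorname{diag}(\Lambda_i)\,Q$, where $Q$ is block upper triangular with identity diagonal blocks and each $\Lambda_i$ is positive definite. Put $\chi=Q(q-q^*)$. If $J=1$, then $D_2=D_3$, and in this factorization we treat $q_2,q_3$ as one block.

The noise in the fast coordinates obscures the slow drift of $\eta$. We remove it by setting
$$\tilde\eta=\eta-\big(\tfrac12|\xi_1|^2+\iota\cdot q_3\big)\nabla\log G-\tfrac12|\xi_2|^2\nabla\log\Gamma=\eta+O(\lambda^{-1}).$$
Put $r=|\tilde\eta|$ and $\mu=\gamma G^2$.

We shall choose a small $\rho$, then a large $L\ge4$, then a large $\bar r$. None of them depends on $K$, $\alpha$ or $\gamma_*$. Define
$$\rho_i=\rho^{6-i},\qquad\varrho_k=\min\Big\{\big(\bar r^{\,2+pJ}+\gamma k\big)^{\frac1{2+pJ}},\ \gamma^{-\frac1{J(2+p)}}\Big\}.$$
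Let $\mathcal O$ be the nonempty open set of parameters on which
$$|\chi_i|<\rho_i/2\ \text{ for all }i,\qquad\bar r/2<r<2\bar r,\qquad\mathsf m(\tilde\eta)>m_1.$$
Start the truncated recursion in $\mathcal O$. Let $\tau$ be the minimum of $K$ and the first $k$ at which one of the conditions
$$|\chi_i|<\rho_i,\qquad L^{-1}<r/\varrho_k<L,\qquad\mathsf m(\tilde\eta)>m_0\tag{5.6}$$
fails. For large $K$ and $k<\tau$,
$$\lambda\ge\frac{\bar r}{2L},\qquad\mu\le C_L\varepsilon,\qquad\mu\le C_L\gamma^{p/(2+p)}.\tag{5.7}$$
We take the truncation exponent $\delta$ sufficiently small compared with $\alpha p$.

**Lemma 5.3** *For large $K$, every performed update with $k<\tau$ satisfies*
$$\Delta q_i=-\gamma D_i^2\big(\phi_i+O(\lambda^{-2})\big),\tag{5.8}$$
$$\Delta\tilde\eta=\gamma\big(p\varepsilon\,\partial_\varepsilon\mathcal L-\tfrac12\mu|\phi_1|^2\big)\nabla\log G(\tilde\eta)+O(\gamma\lambda^{-2}).\tag{5.9}$$
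*The constants do not depend on $L$ or $\bar r$.*

**Proof** In the coordinates $(\eta,\xi)$, formula (5.4) gives $\nabla_{\xi_i}\phi=D_i\phi_i$ and
$$\nabla_\eta\phi=(q_1\cdot\phi_1+\iota\cdot\phi_3-p\varepsilon\,\partial_\varepsilon\mathcal L)\nabla\log G+(q_2\cdot\phi_2)\nabla\log\Gamma+O(\lambda^{-2}).\tag{5.10}$$
The only nonlinear part of these coordinates is (5.2). The step in $(\hat\eta,b_0)$ has length $O(\gamma\Gamma)$, and $\gamma\Gamma^2=O(\mu\lambda^{-2})$ with $\mu\le1$. Taylor's formula and the properties of (5.2) give
$$\Delta\eta=-\gamma\nabla_\eta\phi+O(\gamma\lambda^{-2}),\qquad\Delta\xi_2=-\gamma\Gamma\phi_2+O(\gamma\lambda^{-2}).$$
For $i=1,3$, we have $\Delta\xi_i=-\gamma D_i\phi_i$ exactly.

In particular $\Delta\eta=O(\gamma/\lambda)$, so $\Delta\log G$ and $\Delta\log\Gamma$ are $O(\gamma\lambda^{-2})$. This proves (5.8). By (5.7) and the choice of $\delta$, the whole step stays in the coordinate domain.

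Moreover,
$$\begin{aligned}
\Delta\big(\tfrac12|\xi_1|^2+\iota\cdot q_3\big)&=-\gamma(q_1\cdot\phi_1+\iota\cdot\phi_3)+\tfrac12\gamma\mu|\phi_1|^2+O(\gamma\lambda^{-2}),\\
\Delta\big(\tfrac12|\xi_2|^2\big)&=-\gamma\,q_2\cdot\phi_2+O(\gamma\lambda^{-2}).
\end{aligned}$$
The increments of $\nabla\log G$ and $\nabla\log\Gamma$ are $O(\gamma\lambda^{-3})$. In $\Delta\tilde\eta$, the terms linear in the $\phi_i$ therefore cancel against (5.10). Replacing $\nabla\log G(\eta)$ by $\nabla\log G(\tilde\eta)$ costs $O(\gamma\lambda^{-3})$, and (5.9) follows. ∎

**Lemma 5.4** *The constants $\rho,L,\bar r$ can be chosen so that the following holds. If $\theta_0\in\mathcal O$, and either $J=1$ or $\alpha\ge J/(J+1)$, then $\mathbb P(\tau=K)\to1$.*

**Proof** We apply Lemma 3.1 to each condition in (5.6). In each case, the increments will be $O(\varkappa_k)$ with $\varkappa_k\le\mu$. The size hypotheses of that lemma then follow from (5.7) and the choice of $\delta$, and it remains to check the drift.

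**Step One** Consider the fast variables. By (5.4) and $\lambda^{-1}=O(\varepsilon)$,
$$\nabla_q\psi=Q^\top\operatorname{diag}(\Lambda_i)\chi+O(|\chi|^2+\varepsilon).$$
The scales $D_i$ of successive blocks decrease by a factor at least $c\lambda$. So (5.8) gives $\Delta\chi_i=-\gamma D_i^2(\phi_i+O(\lambda^{-2}))$. Before $\tau$, we have $\sum_{j<i}|\chi_j|+|\chi|^2\le C\rho\rho_i$. Therefore
$$\mathbb E_k\Delta\chi_i=-\gamma D_i^2\big(\Lambda_i\chi_i+O(\rho\rho_i+\varepsilon+K^{-1})\big).$$
Fix $\rho$ small, and small enough for (5.5) to hold. If $\bar r/L$ and $K$ are large, then
$$\mathbb E_k\Delta|\chi_i|^2\le-c\rho_i^2\gamma D_i^2\quad\text{whenever }|\chi_i|\ge\rho_i/2.$$
Lemma 3.1 applies to $|\chi_i|^2-\rho_i^2/4$, with $\varkappa_k=\gamma D_i^2$.

**Step Two** Consider the radius, and put $\varkappa_k=\gamma r^{-2-pJ}$. Euler's identity gives $\tilde\eta\cdot\nabla\log G(\tilde\eta)=J$. From (5.5), (5.9) and $pJ<1$, we obtain for large $\bar r/L$
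$$\mathbb E_k\Delta\log r=\varkappa_k\big(c_k-c_k'\,\gamma r^{J(2+p)}\big),\qquad c\le c_k,c_k'\le C,\tag{5.11}$$
with $c,C$ independent of $L$ and $\bar r$. Also $0\le\Delta\log\varrho_k\le\gamma\varrho_k^{-2-pJ}$.

Suppose that $r\le2\varrho_k/L$. Then $\gamma r^{J(2+p)}\le4/L^2$ and $\Delta\log\varrho_k\le4\varkappa_k/L^2$. For large $L$, the drift of $\log(r/\varrho_k)$ is at least $c\varkappa_k/2$.

Suppose instead that $r\ge L\varrho_k/2$. If $\varrho_{k+1}$ equals the second entry of its defining minimum, then $\gamma r^{J(2+p)}\ge L^2/16$. Otherwise $\Delta\log\varrho_k\ge cL^2\varkappa_k$. In both cases, for large $L$, the drift of $\log(r/\varrho_k)$ is at most $-\varkappa_k$.

Lemma 3.1 thus applies to $\pm\log(r/\varrho_k)-\log(L/2)$.

**Step Three** Consider the direction. If $J=1$, then $\mathsf m\equiv1$ and there is nothing to prove. If $J\ge2$, the assumption on $\alpha$ gives $\gamma\mathcal T^J=O(1)$, and hence
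$$\mu/\varepsilon=O\big(\gamma\mathcal T^{J(2+p)/(2+pJ)}\big)\to0.$$
The bracket in (5.9) then has mean at least $c\varepsilon$.

Since $\mathsf m$ is homogeneous of degree zero, $\nabla\log\mathsf m\cdot\nabla\log G=|\nabla\log\mathsf m|^2$. This is at least $cr^{-2}$ on $\{m_0\le\mathsf m\le m_1\}$. On that set, for large $\bar r/L$, we get $\mathbb E_k\Delta\log\mathsf m(\tilde\eta)\ge c\varkappa_k$, with $\varkappa_k$ as in Step Two. Lemma 3.1 applies to $\log(m_1/\mathsf m(\tilde\eta))$. ∎

### 5.3 The lower bound

**Theorem 5.1** *Let $1\le J\le H$ and $\epsilon>0$. There are a problem of the form (5.1), with $H$ hidden layers, and a nonempty open set $\mathcal O$ such that the following hold for all $\theta_0\in\mathcal O$ and $\gamma_*>0$.*

(i) *For every $\alpha\in[\frac J{J+1},1)$,* $\quad\mathbb P\big(|\nabla\psi(\Theta_R)|\ge K^{-\beta_J(\alpha)-\epsilon}\big)\to1.$

(ii) *If $J=1$, then for every $\alpha\in(0,\frac12]$,* $\quad\mathbb P\big(|\nabla\psi(\Theta_R)|\ge K^{\alpha/2-\epsilon}\big)\to1.$

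*In both cases, $\max_{k<K}\psi(\Theta_k)$ stays below a fixed constant with probability tending to one.*

**Proof** The last assertion follows from (5.4) and Lemma 5.4. We prove two lower bounds, one for each entry of (1.1).

**Step One** We bound the gradient along the valley. At fixed $q$, the curve $s\mapsto(e^s\eta,q)$ has speed $O(\lambda)$ in the original parameters at $s=0$. By (5.4), the derivative of $\psi$ along it is $-pJ\varepsilon\,\partial_\varepsilon\ell+O(\lambda^{-1})$. By (5.5), for $k<\tau$,
$$|\nabla\psi(\Theta_k)|\ge c\lambda^{-1-pJ}\ge c'\,\mathcal T^{-(1+pJ)/(2+pJ)}.\tag{5.12}$$

**Step Two** We bound the gradient across the valley. Fix $\epsilon_1\in(0,1)$ and consider $\epsilon_1K\le k<\tau$. Constants may now depend on $\epsilon_1$ and $L$. Put
$$\bar G=\varrho_K^J,\qquad\bar\mu=\gamma\bar G^2,\qquad\mathsf g_k=\frac{\nabla\psi(\Theta_k)}{\sqrt\gamma\,\bar G^2}.$$
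On this range of $k$ we have $G\asymp\bar G$. Moreover $\bar\mu\to0$ and $K\bar\mu\to\infty$.

In the original parameters, the first three derivatives of $(\eta,q)$ are $O(G)$. Hence $D^j\phi$ and $D^j\psi$ are $O(G^j)$ for $j\le3$. For a performed update, Taylor's formula gives
$$\Delta\mathsf g_k=-\sqrt\gamma\,\bar G^{-2}\,\nabla^2\psi\,\nabla\phi+O(\bar\mu^{3/2}).$$
The $\xi_1$-component of $\nabla^2\psi\,\nabla\phi$ is $G^3(\nabla^2_{q_1}\psi)\phi_1+O(G\Gamma^2)$. By (5.5), its second moment is at least $cG^6$ when $\bar r/L$ is large. Consequently,
$$|\mathbb E_k\Delta\mathsf g_k|\le C\bar\mu(1+|\mathsf g_k|),\qquad c\bar\mu\le\mathbb E_k|\Delta\mathsf g_k|^2\le C\bar\mu,\qquad\mathbb E_k|\Delta\mathsf g_k|^3\le C\bar\mu^{3/2}.\tag{5.13}$$

For $\upsilon\in(0,1)$, let $F(x)=-\exp(-\sqrt{|x|^2+\upsilon^2})$. This function takes values in $[-1,0]$ and has bounded third derivatives. With constants independent of $\upsilon$,
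$$(1+|x|)|\nabla F(x)|\le C,\qquad\nabla^2F(x)\ge\big(c\upsilon^{-1}\mathbf 1_{\{|x|\le\upsilon\}}-1\big)\mathrm{Id}.$$
By (5.13),
$$\mathbb E_k\Delta F(\mathsf g_k)\ge\bar\mu\big(c\upsilon^{-1}\mathbf 1_{\{|\mathsf g_k|\le\upsilon\}}-C-C_\upsilon\sqrt{\bar\mu}\big).$$
Sum over $\epsilon_1K\le k<\tau$, take expectations, and divide by $K\bar\mu$. The left side telescopes, so
$$\limsup_{K\to\infty}\mathbb P\big(\epsilon_1K\le R<\tau,\ |\mathsf g_R|\le\upsilon\big)\le C\upsilon.$$
Letting $\upsilon\to0$ and then $\epsilon_1\to0$, and using Lemma 5.4, we conclude that
$$\mathbb P\big(|\nabla\psi(\Theta_R)|\ge K^{-\epsilon/2}\sqrt\gamma\,\varrho_K^{2J}\big)\to1.\tag{5.14}$$

**Step Three** As $p\to0$, the exponent of $K$ in (5.12) tends to $-(1-\alpha)/2$. The exponent of $K$ in $\sqrt\gamma\,\varrho_K^{2J}$ tends to $\min\{J(1-\alpha),\alpha\}-\alpha/2$. Both limits are uniform in $\alpha$. For sufficiently small $p$, (5.12) and (5.14) give (i) and (ii). ∎

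**Corollary 5.1** *Statements 1–3 of the Introduction hold.*

**Proof** Let $\alpha<\frac{2H}{2H+1}$. If $\alpha\le\frac12$, Theorem 5.1(ii) gives divergence. Otherwise take $J=\min\{H,\lfloor\alpha/(1-\alpha)\rfloor\}$. Then $J\le\alpha/(1-\alpha)<2J$, so Theorem 5.1(i) applies and $\beta_J(\alpha)<0$. This proves statement 3.

For $H\ge3$ we have $\frac{7H+3}{7H+7}\le\frac{2H}{2H+1}$. So Theorem 4.1, together with Theorem 5.1 for $J=H$, proves statement 2.

Finally, $\beta_H$ attains its maximum $\frac1{4H+4}$ only at $\alpha=\frac{2H+1}{2H+2}$. This value exceeds $\frac{7H+3}{7H+7}$ for every $H\ge1$, so Theorem 4.1(i) gives the rate. Theorem 5.1 with $J=H$ shows that it cannot be improved and, together with statement 3, that every other $\alpha$ is worse. ∎

**Remark 5.1** The proofs also cover least squares regression with bounded data, the setting of [16, Section 4.1], for networks with biases. The upper bound is the affine case. For the lower bound, omit $y$ and use the labels $z(X_0)\pm1$ with an independent fair sign. Then (5.4) and (5.5) remain valid.

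**Remark 5.2** A deterministic initial state is possible with the general forward map $\Upsilon$ allowed in [16]. Add a first time step that selects one of the $x_i$ uniformly as a function of $\Delta W_0$, and let $Z_0$ be a free parameter. This adds $Z_0^2$ to $\psi$ and one coordinate to $q_3$, and the proof is otherwise unchanged. That first step is not an Euler step. We do not claim the lower bound for an Euler scheme started from a single point.

**Remark 5.3** Convergence at $\alpha=\frac{2H}{2H+1}$ is left open. So is the range $\frac{2H}{2H+1}<\alpha\le\frac{7H+3}{7H+7}$ for nonaffine drivers with $H\le2$. Neither affects the optimal rate.

## 6 Appendix

**Proof of Theorem 3.1** Define
$$\mathcal E=\gamma S\log^2K,\qquad d=\Big(\frac{\gamma S\log K}M\Big)^{1/3},\qquad k_*=\Big\lfloor\frac{d^2}{\gamma\mathcal E}\Big\rfloor.$$
Assumptions A give $\mathcal E\to0$ and $\mathcal T\mathcal E^2/d^2\to0$. For large $K$, they also give $d^6\ge\gamma^2/S\ge\gamma^3$ and
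$$\gamma B\le\sqrt\gamma\le d\le r/2,\qquad\gamma\le Md^2,\qquad k_*\ge1.\tag{6.1}$$

**Step One** We estimate the change of $\psi$ over one block. Let
$$\zeta_j=(\mathcal G_j-\mathbb E_j\mathcal G_j)\mathbf 1_{\{j<\tau\}}.$$
Consider $i$ and $1\le k\le k_*$ such that $i+k\le\tau\wedge K$ and $|\Theta_{i+j}-\Theta_i|<d$ for all $j<k$. Then $|\Theta_{i+k}-\Theta_i|\le2d$. For $j<k$,
$$\mathcal G_{i+j}=\nabla\psi(\Theta_i)+\nabla^2\psi(\Theta_i)(\Theta_{i+j}-\Theta_i)+e_j+\zeta_{i+j},\qquad|e_j|\le2Md^2.$$

Take an orthonormal eigenbasis of $\nabla^2\psi(\Theta_i)$, measurable at time $i$, and fix one eigenvector, with eigenvalue $a$. Let $g$ and $y$ be the components of $\nabla\psi(\Theta_i)$ and $\Theta_{i+k}-\Theta_i$ along it. We keep the letters $e_j,\zeta_j$ for their components. Put $\pi=1-\gamma a\in[\frac12,\frac32]$ and $\Sigma=\gamma\sum_{j<k}\pi^j$. Solving the linear recursion gives
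$$y=-\Sigma g+\nu,\qquad\nu=-\gamma\sum_{j<k}\pi^{k-1-j}(e_j+\zeta_{i+j}).$$
We have $a\Sigma=1-\pi^k$ and $\Sigma\le\gamma k(1+\pi^k)$. Therefore, whatever the sign of $a$,
$$gy+\frac a2y^2=-\frac{1+\pi^k}{2\Sigma}y^2+\frac{y\nu}\Sigma\le-\frac{y^2}{4\gamma k}+\frac{\nu^2}{\Sigma(1+\pi^k)}.\tag{6.2}$$

The last term equals $\big(\sum_jc_j(e_j+\zeta_{i+j})\big)^2$, where $c_j=\gamma\pi^{k-1-j}/\sqrt{\Sigma(1+\pi^k)}$. Let $\pi_*=\max_{j<k}\pi^j$. Then $\pi_*\le1+\pi^k$ and $\Sigma\ge\gamma\pi_*\sum_{j<k}(1-\gamma S)^j$. Hence
$$\Big(\sum_jc_j\Big)^2\le\gamma k,\qquad\sum_jc_j^2\le\gamma,\qquad\max_jc_j^2\le C\gamma(k^{-1}+\gamma S).$$
In particular,
$$\Big(\sum_jc_je_j\Big)^2\le4\gamma k_*M^2d^4\le4\gamma S=o(\mathcal E).$$

For the noise we use Freedman's inequality [5]. It states that a martingale started at zero, with increments bounded by $b$ and predictable variance at most $v$, exceeds $x$ in modulus with probability at most $2\exp(-x^2/(2v+2bx))$. Apply it conditionally at time $i$, on $\{i<\tau\}$, and take a union bound over all $i,k\le K$ and all eigenvectors. With probability tending to one, simultaneously for all of them,
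$$\Big(\sum_jc_j\zeta_{i+j}\Big)^2\le C\gamma S\log K+C\gamma B^2(k^{-1}+\gamma S)\log^2K=o(\mathcal E)+\frac{o(1)}k.$$

We work on this event. Sum (6.2) over the eigenbasis and add the Taylor remainder, which is at most $CMd^3=o(\mathcal E)$. For large $K$,
$$\psi(\Theta_{i+k})-\psi(\Theta_i)\le-\frac{|\Theta_{i+k}-\Theta_i|^2}{4\gamma k}+\frac{\mathcal E+k^{-1}}{16}.\tag{6.3}$$
By (6.1) and $k\le k_*$, the last term is at most $\min\{d^2/(8\gamma k),\,1/8\}$.

**Step Two** Divide $[0,\tau\wedge K]$ into successive blocks. A block ends when its displacement reaches $d$, when its length reaches $k_*$, or at time $\tau\wedge K$.

For a block of the first kind, the error in (6.3) is absorbed by half of the negative term. There are at most $K/k_*\le2\mathcal T\mathcal E/d^2$ blocks of the second kind, each with error at most $\mathcal E/4$, so their total error tends to zero. The last block has error at most $1/8$.

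If the blocks have displacements $y_l$ and lengths $k_l$, we obtain
$$\psi(\Theta_{\tau\wedge K})+\sum_l\frac{|y_l|^2}{8\gamma k_l}\le\psi(\theta_0)+1.$$
By the Cauchy–Schwarz inequality, the sum is at least $|\Theta_{\tau\wedge K}-\theta_0|^2/(8\mathcal T)$. Thus $\Theta_{\tau\wedge K}\in\mathcal D$, which means $\tau>K$.

**Step Three** For $k<\tau$, the descent inequality used in [6] gives
$$\mathbb E_k\psi(\Theta_{k+1})\le\psi(\Theta_k)-\frac\gamma2|\nabla\psi(\Theta_k)|^2+\frac{\gamma^3+\gamma^2S^2}2.$$
Summing up to $\tau\wedge K$ proves (3.1). ∎

**Proof of Lemma 3.1** Put $b=cK^{\delta'}$. When $k<\tau$ and $\mathcal Z_k\ge0$, Hoeffding's lemma gives
$$\log\mathbb E_ke^{b\Delta\mathcal Z_k}\le-bc\varkappa_k+\tfrac12b^2K^{2\delta'}\varkappa_k^2\le0.$$
For large $K$, the increments are smaller than $w/2$. So if $\mathcal Z_\tau\ge w$, there is $i<\tau$ such that $\mathcal Z_i\in[0,w/2]$ and $\mathcal Z$ stays nonnegative on $[i,\tau]$.

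For fixed $i$, stop $e^{b\mathcal Z}$ at $\tau$ or when $\mathcal Z$ becomes negative. Optional stopping bounds the probability of this event by $e^{-bw/2}$. Hence $\mathbb P(\mathcal Z_\tau\ge w)\le Ke^{-bw/2}\to0$. ∎

## References

[1] Blanc, G., Gupta, N., Valiant, G. and Valiant, P., Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process, Conference on Learning Theory, 2020.

[2] Du, S. S., Hu, W. and Lee, J. D., Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced, Advances in Neural Information Processing Systems, 2018.

[3] E, W., Han, J. and Jentzen, A., Deep learning-based numerical methods for high-dimensional parabolic partial differential equations and backward stochastic differential equations, *Communications in Mathematics and Statistics*, **5**(4), 2017, 349–380.

[4] Fang, C., Lin, Z. and Zhang, T., Sharp analysis for nonconvex SGD escaping from saddle points, Conference on Learning Theory, 2019.

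[5] Freedman, D. A., On tail probabilities for martingales, *The Annals of Probability*, **3**(1), 1975, 100–118.

[6] Ghadimi, S. and Lan, G., Stochastic first- and zeroth-order methods for nonconvex stochastic programming, *SIAM Journal on Optimization*, **23**(4), 2013, 2341–2368.

[7] Hajek, B., Hitting-time and occupation-time bounds implied by drift analysis with applications, *Advances in Applied Probability*, **14**(3), 1982, 502–525.

[8] Han, J. and Long, J., Convergence of the deep BSDE method for coupled FBSDEs. arXiv: 1811.01165, 2018

[9] Ithapu, V. K., Ravi, S. N. and Singh, V., On the interplay of network structure and gradient convergence in deep learning, 54th Annual Allerton Conference on Communication, Control, and Computing, 2016, 488–495.

[10] Kranz, J., Gallon, D., Dereich, S. and Jentzen, A., SAD neural networks: Divergent gradient flows and asymptotic optimality via o-minimal structures. arXiv: 2505.09572, 2025

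[11] Lyu, K. and Li, J., Gradient descent maximizes the margin of homogeneous neural networks, International Conference on Learning Representations, 2020.

[12] Mu, S. and Klabjan, D., Convergence guarantees of gradient descent for neural networks via generalized Lipschitz smoothness. arXiv: 2608.11479, 2026

[13] Patel, V., Zhang, S. and Tian, B., Global convergence and stability of stochastic gradient descent. arXiv: 2110.01663, 2021

[14] Petersen, P., Raslan, M. and Voigtlaender, F., Topological properties of the set of functions generated by neural networks of fixed size, *Foundations of Computational Mathematics*, **21**, 2021, 375–444.

[15] Wang, Y., Convergence of gradient descent for general neural network architectures beyond the NTK regime. arXiv: 2606.23364, 2026

[16] Wang, Z. and Tang, S., Gradient convergence of deep learning-based numerical methods for BSDEs, *Chinese Annals of Mathematics, Series B*, **42**(2), 2021, 199–216.
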